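# A Short Proof of Lossless Rounding for Online Multi-Class Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online multi-class selection, in which a limited inventory is allocated to arriving agents subject to group fairness. The main result of Zargari, Nekouyan, Hallett, Sun and Tan is that their online rounding scheme turns any fractional algorithm into an integral one with the same expected performance. We give a one-paragraph proof for the same scheme by following a uniform point in a sliding interval of length one. We also examine their application to proportional fairness. The constant stated there is unattainable for some parameters, and we prove a corrected guarantee for their algorithm. A greedy rule attains the originally stated guarantee whenever there are at least 14 classes or all fluctuation ratios are at least 44.

## 1 Introduction

Online allocation algorithms are often designed for divisible resources and then rounded. The rounding must decide on each agent at arrival and must never exceed the inventory. If it also preserves every agent's acceptance probability, then all guarantees about expected utilities carry over, both in total and for each group.

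Zargari et al. [ZNH+25] take this approach to Online Multi-class Selection (OMcS), where an agent may belong to several classes. They identify a lossless rounding scheme as their main technical contribution. Their Theorem 3.2 states that it preserves the competitive ratio of a fractional algorithm under group quotas. The purpose of this paper is to give a simpler proof of that theorem.

### 1.1 Our Contributions

We prove Theorem 3.2 of [ZNH+25] in full, for the unmodified algorithm and every fractional input (Theorem 1). The original proof uses one induction for the probability that a unit is available and another for the expected utility, each with a case-by-case calculation. We observe that all the acceptance probabilities of the scheme are conditional probabilities of a single event. The induction step then amounts to moving a piece of an interval from its left end to its right end. This gives the marginals and the inventory constraint together, with no probability recursion to verify and no outside result.

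The same paper applies the scheme to proportional fairness in its Theorems 4.1 and 4.3. We do not prove those two statements at their stated strength, because they are false: for some parameters, no online algorithm has the claimed guarantee (Theorem 2). Their algorithm does have the claimed competitive ratio, and its fairness bound becomes correct after adding $1-1/K$, where $K$ is the number of classes (Theorem 3). A different algorithm has a fairness bound logarithmic in $K$ and recovers the original claim over a wide range of parameters (Theorem 4). We do not treat their deterministic or learning-augmented algorithms.

### 1.2 Related Work

**Online rounding.** The scheme of [ZNH+25] coincides with the sequential sampling rule of Chromy [Chr79], who proved that it preserves marginals; compare [Cha19, Algorithm 1]. Chauvet [Cha19] bounds the number of selected units by a separate four-case induction. He also proves, by a long argument, that the rule has the same output distribution as ordered pivotal sampling. Naor, Srinivasan and Wajc [NSW23] likewise couple an online rounding rule with pivotal sampling. The proofs we know for this scheme either compute the distribution of the count case by case or pass through that equivalence.

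**Systematic sampling.** Our uniform point comes from Madow's systematic sampling [Mad49], which uses one random offset for the whole sequence. That method already shows in two lines that *some* lossless scheme exists. It is a different algorithm: on the input $(\frac12,\frac12,\frac12,\frac12)$ it has two possible outputs, while the scheme studied here has four. Our observation is that Chromy's rule is systematic sampling with the offset redrawn at each step, conditionally on the current count. We have not seen it analyzed this way. The general principle that such conditioning preserves the state–action distribution at each time is due to Derman and Strauch [DS66].

**Online fair allocation.** Fractional multi-class allocation was studied in [ZNST25]. Our proof of Theorem 3 combines the usual threshold argument for online knapsack [ZCL08] with the counting of class pairs from [ZNH+25]. The greedy rule in Theorem 4 and its logarithmic potential are adapted from Banerjee et al. [BGH+22], who obtain logarithmic proportional fairness for binary values and unit budget, and for general values given predictions.

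## 2 Problem Formulation and Preliminaries

### 2.1 OMcS: Problem Statement and Assumptions

A seller holds $B$ indivisible units. Agents $t=1,\dots,T$ arrive in order, and agent $t$ reveals a nonempty label set $\mathcal J_t\subseteq[K]$ and a value $v_t\in[1,\min_{j\in\mathcal J_t}\theta_j]$. The seller immediately chooses $x_t\in\{0,1\}$, subject to $\sum_t x_t\le B$. A *fractional* algorithm is deterministic and chooses $\tilde x_t\in[0,1]$ instead.

The seller knows $B$, $K$ and the fluctuation ratios $\theta_1\le\dots\le\theta_K$, but not $T$. The instance does not depend on the seller's coins. We write $\alpha_j=1+\ln\theta_j$ and $[y]^+=\max\{y,0\}$.

### 2.2 Efficiency and Fairness Metrics

**Efficiency.** The total utility is $V(\mathbf x)=\sum_t v_tx_t$. An algorithm is $\alpha$-competitive if $\mathsf{OPT}\le\alpha\,\mathbb E[V(\mathbf x)]$ on every instance, where $\mathsf{OPT}$ is the best total utility of a feasible offline allocation.

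**Fairness.** We use the two notions of [ZNH+25].

**Definition 1 (Group Fairness by Quantity, GFQ).** Fix nonnegative integer quotas $m_j$ with $\sum_j m_j\le B$. An allocation satisfies GFQ if $\sum_{t:\,j\in\mathcal J_t}x_t\ge m_j$ for every $j$. Under this requirement, only instances with at least $m_j$ members of each class $j$ are admitted.

**Definition 2 ($\beta$-Proportional Fairness, $\beta$-PF).** Let $U_j(\mathbf x)=\sum_{t:\,j\in\mathcal J_t}v_tx_t$. An algorithm is $\beta$-PF if, on every instance and for every feasible allocation $\mathbf w$,
$$\frac1K\sum_{j\in[K]}\frac{U_j(\mathbf w)}{\mathbb E[U_j(\mathbf x)]}\le\beta .$$
Here $0/0=0$, and $y/0=\infty$ for $y>0$.

## 3 OMcS with Group Fairness by Quantity

### 3.1 The Rounding Scheme

The scheme Rounding [ZNH+25, Algorithm 2] receives $\tilde x_1,\tilde x_2,\ldots\in[0,1]$ online. Let
$$z_t=\tilde x_1+\dots+\tilde x_t,\qquad \kappa_t=1+x_1+\dots+x_{t-1}.$$
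Thus $\kappa_t$ is the index of the next unsold unit. With $a=\lceil z_{t-1}\rceil$, the scheme uses a fresh coin to set $x_t=1$ with the following probability.

| | $z_t\le a$ | $z_t>a$ |
|---|:---:|:---:|
| $\kappa_t=a$ | $\dfrac{z_t-z_{t-1}}{a-z_{t-1}}$ | $1$ |
| $\kappa_t=a+1$ | $0$ | $\dfrac{z_t-a}{z_{t-1}+1-a}$ |

The original pseudocode has an additional factor $\lceil z_t\rceil-a$ in the last denominator, which equals one. Our proof shows that no other value of $\kappa_t$ occurs, and that the first row is never used when $z_{t-1}=a$.

### 3.2 The Randomized Set-Aside Algorithm

Let Frac-GFQ be any online fractional algorithm that respects the inventory and the quotas. Call an agent a *quota agent* if it is among the first $m_j$ members of some class $j$. The algorithm r-SetAside-gfq [ZNH+25, Algorithm 1] accepts every quota agent. It decides on the other agents by passing their Frac-GFQ allocations to Rounding.

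**Theorem 1 (Lossless Rounding; [ZNH+25, Theorem 3.2]).**

*(i) For every input sequence and every $t$, Rounding satisfies $\Pr[x_t=1]=\tilde x_t$, and $x_1+\dots+x_t\le\lceil z_t\rceil$ with probability one.*

*(ii) r-SetAside-gfq respects the inventory and the quotas with probability one, and has the same expected utility as Frac-GFQ on every instance. In particular, their competitive ratios are equal. If Frac-GFQ is optimal among fractional algorithms, then r-SetAside-gfq is optimal among randomized algorithms.*

The proof is in Appendix A. Its idea can be read from the table. The integer $a$ cuts the interval $(z_{t-1},z_{t-1}+1]$ into two pieces, one for each row. Each entry is the proportion of its piece that lies to the left of $z_t$.

## 4 OMcS with $\beta$-Proportional Fairness

For a parameter $\mathfrak b\in[0,1]$, Theorems 4.1 and 4.3 of [ZNH+25] assert an $\alpha(\mathfrak b)$-competitive and $\beta(\mathfrak b)$-PF algorithm, in fractional and integral form respectively, where
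$$\alpha(\mathfrak b)=\Big(\frac{1-\mathfrak b}{S}+\frac{\mathfrak b}{\alpha_K}\Big)^{-1},\qquad \beta(\mathfrak b)=\frac{S}{K(1-\mathfrak b)}, \tag{1}$$
and $S=\sum_{j\in[K]}(K-j+1)\alpha_j$. By Theorem 1(i), any fractional guarantee of this kind passes to the integral setting. The difficulty is in the fractional claim. Its proof drops the constraint $\tilde x_t\le1$ and then asserts that restoring the constraint costs nothing.

### 4.1 An Obstruction with Two Classes

**Theorem 2.** *For $K=2$, $B\ge17$ and any $\theta_1,\theta_2$, no fractional or randomized online algorithm is $8/5$-PF.*

The proof is in Appendix B.1. For $\theta_1=\theta_2=1.05$, formula (1) gives $\beta(0)<1.58$, so the claimed guarantee cannot hold in general.

### 4.2 A Corrected Guarantee for the Set-Aside Algorithm

The relaxation phase of r-SetAside-pf [ZNH+25, Algorithm 3] can be described in terms of *pools*. For each $1\le i\le j\le K$ there is a pool $\{i,j\}$ of *scale* $c=(1-\mathfrak b)B/S$, open to agents whose labels include $i$ and $j$. A global pool of scale $c_G=\mathfrak bB/\alpha_K$ is open to everyone. Pools of scale zero are omitted.

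The *level* of a pool is the amount drawn from it so far. At level $u$, a pool of scale $s$ has price $\phi_s(u)=\max\{1,e^{u/s-1}\}$. Agent $t$ draws first from its open class pools, lowest level first, and then from the global pool. It stops using a pool once the level is at least $s(1+\ln v_t)$, the highest level with price at most $v_t$. It stops altogether once it has drawn one unit. The total drawn is $\tilde x_t$, which is passed to Rounding.

**Theorem 3.** *r-SetAside-pf is feasible, $\alpha(\mathfrak b)$-competitive and $\big(\beta(\mathfrak b)+1-\frac1K\big)$-PF. At $\mathfrak b=0$, no smaller additive term is valid for this algorithm for all $B$.*

The proof is in Appendix B.2. For $K=1$, this is the original statement.

### 4.3 Recovering the Stated Guarantee with a Greedy Rule

Let $L=\sum_j\alpha_j+2K\ln K$. Define a fractional allocation $\mathbf g$ as follows. If $u_i$ is the utility of class $i$ under $\mathbf g$ before agent $t$ arrives, let $g_t$ be the least $y\in[0,1]$ such that
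$$\sum_{i\in\mathcal J_t}\frac{v_t}{u_i+v_ty}\le\frac LB, \tag{2}$$
and let $g_t=1$ if there is no such $y$. Let $\mathbf h$ be the fractional allocation of Section 4.2 with $\mathfrak b=1$.

**Theorem 4.** *Applying Rounding to $(1-\mathfrak b)\mathbf g+\mathfrak b\mathbf h$ gives a feasible algorithm with the guarantees (1), where $S$ is replaced by $L+K$. In particular, it attains the original guarantees (1) if $K\ge14$, or if $K\ge2$ and $\theta_1\ge44$.*

The proof is in Appendix B.3. When all $\theta_j=\theta$ and $\mathfrak b=0$, the fairness bound is $2+\ln\theta+2\ln K$, compared with $(K+1)(1+\ln\theta)/2$ in (1).

## 5 Conclusion and Future Work

The rounding scheme of [ZNH+25] is lossless because, at each time, its state and decision are distributed as in systematic sampling. Questions about expected utilities in OMcS therefore reduce to the fractional problem, with the constraint $\tilde x_t\le1$ retained. We leave open the optimal fairness constant under that constraint, even for two classes.

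## A Section 3 Proofs

### A.1 Proof of Theorem 1(i)

We show by induction that

> $\kappa_t$ has the distribution of $\lceil Y\rceil$, where $Y$ is uniform on $(z_{t-1},z_{t-1}+1]$.

For $t=1$, both equal $1$. Suppose the claim holds at time $t$. Given $\lceil Y\rceil=a$, the point $Y$ is uniform on $(z_{t-1},a]$. Given $\lceil Y\rceil=a+1$, it is uniform on $(a,z_{t-1}+1]$. The table therefore lists exactly the probabilities $\Pr[Y\le z_t\mid\lceil Y\rceil]$, so
$$(\kappa_t,\;x_t)\ \overset{d}{=}\ \big(\lceil Y\rceil,\;\mathbf 1_{\{Y\le z_t\}}\big).$$
Hence $\Pr[x_t=1]=z_t-z_{t-1}=\tilde x_t$. Also, $\kappa_{t+1}=\kappa_t+x_t$ has the distribution of $\lceil Y'\rceil$, where $Y'=Y+\mathbf 1_{\{Y\le z_t\}}$. Passing from $Y$ to $Y'$ moves the piece $(z_{t-1},z_t]$ to the right end of the interval, so $Y'$ is uniform on $(z_t,z_t+1]$. This completes the induction, and gives $x_1+\dots+x_t=\kappa_{t+1}-1\le\lceil z_t\rceil$. ∎

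### A.2 Proof of Theorem 1(ii)

Frac-GFQ must give a full unit to each of the first $m_j$ members of class $j$, because the instance could be completed with exactly $m_j$ members of that class. So the two algorithms agree on the quota agents, and accepting these agents meets every quota.

If there are $q$ quota agents, the fractions passed to Rounding sum to at most the integer $B-q$. By part (i), at most $B-q$ other agents are accepted, each with probability equal to its fractional allocation. The inventory is therefore respected, and the expected utilities agree by linearity.

Finally, the acceptance probabilities of any feasible randomized online algorithm define a feasible fractional online algorithm with the same expected utility. Thus no randomized algorithm improves on the optimal fractional ratio. ∎

## B Section 4 Proofs

### B.1 Proof of Theorem 2

All values are $1$. Send $B$ agents labeled $\{1\}$, then $B$ labeled $\{2\}$, then $B$ labeled $\{1,2\}$. Let $a_1,a_2,a_3$ be the expected allocations to the three batches, so $a_1+a_2+a_3\le B$. Since $T$ is unknown, an $8/5$-PF algorithm keeps the sum of the two utility ratios at most $16/5$ on every prefix.

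After $B+1$ agents, let $\mathbf w$ accept the last $B$ of them. Then $(B-1)/a_1+1\le16/5$, so $a_1\ge5(B-1)/11$. After $2B$ agents, let $\mathbf w$ accept the second batch. This gives $a_2\ge5B/16$. At the end, let $\mathbf w$ accept the third batch. The sum of the ratios is
$$\frac B{a_1+a_3}+\frac B{a_2+a_3}\ \ge\ \frac B{B-a_2}+\frac B{B-a_1}\ \ge\ \frac{16}{11}+\frac{11B}{6B+5}.$$
This exceeds $16/5$ when $29B>480$, hence for all $B\ge17$. ∎

### B.2 Proof of Theorem 3

By Theorem 1(i), it suffices to analyze $\tilde{\mathbf x}$. For $i\le j$, pool $\{i,j\}$ never rises above $c\alpha_i$, and the global pool never rises above $c_G\alpha_K$. The total allocation is thus at most $cS+c_G\alpha_K=B$.

Call agent $t$ *full* if $\tilde x_t=1$, and *partial* otherwise. Suppose $t$ is partial, and consider a pool of scale $s$ open to $t$. Its level reaches $s(1+\ln v_t)$, and the portion at level $u$ goes to an agent of value at least $\phi_s(u)$. If $y_r$ is the amount this pool supplies to agent $r$, then
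$$\sum_r y_r\min\{v_r,v_t\}\ \ge\ \int_0^{s(1+\ln v_t)}\phi_s(u)\,du\ =\ sv_t. \tag{3}$$

**Efficiency.** If all agents are full, the allocation is optimal. Otherwise let $p$ be the largest value of a partial agent, and let $E=\sum_r[v_r-p]^+$. Then $\mathsf{OPT}\le Bp+E$. Every agent of value above $p$ is full, so applying (3) to one class pool and to the global pool gives
$$V(\tilde{\mathbf x})=\sum_r\tilde x_r\min\{v_r,p\}+E\ \ge\ (c+c_G)p+E.$$
Since $c+c_G\le B$, the competitive ratio is at most $B/(c+c_G)=\alpha(\mathfrak b)$.

**Fairness.** Assume $\mathfrak b<1$, since otherwise the claim is vacuous. Classes without members contribute nothing. All other classes have positive utility, by (3) or because they have a full member. Fix $\mathbf w$ and put $\rho_i=U_i(\mathbf w)/U_i(\tilde{\mathbf x})$. As $B/c=K\beta(\mathfrak b)$, we must show that
$$\sum_i\rho_i\le B/c+K-1. \tag{4}$$
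This is immediate if every $\rho_i\le1$. Otherwise fix a class $\ell$ with $\rho_\ell>1$. It has a partial member; let $p$ now be the largest value of such a member.

For class $\ell$ alone, count each value $v_t$ as $\min\{v_t,p\}$. Write $v'_{t,i}$ for the value of agent $t$ as now counted by class $i$, and $U'_i$ for the resulting utilities. Only full agents are affected, so the denominator of $\rho_\ell$ falls by at least as much as its numerator. The denominator remains at least $cp$, by (3). Since $\rho_\ell>1$, the ratio does not decrease. Therefore
$$\sum_i\rho_i\ \le\ \sum_t\sum_{i\in\mathcal J_t}\frac{w_tv'_{t,i}}{U'_i(\tilde{\mathbf x})}.$$
We bound the terms in three groups.

- Let $t$ be partial and $i\in\mathcal J_t$. Summing (3) over the pools $\{i,j\}$ with $j\in\mathcal J_t$ gives $U'_i(\tilde{\mathbf x})\ge|\mathcal J_t|\,cv_t$. For $i=\ell$, this uses $v_t\le p$. So agent $t$ contributes at most $w_t/c$ in total.
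- Let $t$ be full. Its term with $i=\ell$, if present, is at most $w_tp/(cp)=w_t/c$.
- For each $i\ne\ell$, the terms of the full agents sum to at most $1$, because $w_t\le\tilde x_t$ for these agents.

Adding the three bounds and using $\sum_t w_t\le B$ proves (4).

**Sharpness.** Let $\mathfrak b=0$, let $B\ge K$, and give all agents value $1$. Send $B$ agents labeled $\{1\}$, followed by one agent labeled $\{j\}$ for each $j\ge2$. Class $1$ receives $B/S$ and every other class receives at most $1$. If $\mathbf w$ accepts the last $B$ agents, then
$$\sum_i\rho_i\ge S(B-K+1)/B+K-1.$$
The right side tends to $K\beta(0)+K-1$ as $B\to\infty$. ∎

### B.3 Proof of Theorem 4

In this proof, put $c=B/L$.

**Feasibility.** Raise each $g_t$ continuously from zero, and let $u_i$ denote the running utility of class $i$. An increase $dy$ raises $u_i$ by $v_t\,dy$ for every $i\in\mathcal J_t$. By (2), throughout the increase we have
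$$\sum_{i\in\mathcal J_t}\frac{cv_t}{u_i}>1. \tag{5}$$
Whenever $u_i$ is growing, (5) gives a class $j\in\mathcal J_t$ with $u_j<cKv_t\le cK\theta_i$, and $u_j$ grows at the same rate. Each of the $K$ classes can gain at most $cK\theta_i$ while below that level. Hence $u_i\le cK^2\theta_i$ at all times.

Since $v_t\ge1$, inequality (5) also gives
$$dy\ \le\ \sum_{i\in\mathcal J_t}\min\{1,cv_t/u_i\}\,dy\ \le\ \sum_{i\in\mathcal J_t}\min\{1,c/u_i\}\,du_i.$$
Integrating over the whole run yields
$$\sum_tg_t\ \le\ \sum_i\int_0^{cK^2\theta_i}\min\{1,c/u\}\,du\ =\ c\sum_i(\alpha_i+2\ln K)\ =\ B.$$

**Fairness and efficiency.** By (2), every class with a member has $U_i(\mathbf g)>0$. Let $d_t=\sum_{i\in\mathcal J_t}v_t/U_i(\mathbf g)$. If $g_t<1$, then $d_t\le1/c$, because utilities only grow. If $g_t=1$, then $w_t\le g_t$. So for every feasible $\mathbf w$,
$$\sum_i\frac{U_i(\mathbf w)}{U_i(\mathbf g)}=\sum_tw_td_t\ \le\ \frac Bc+\sum_tg_td_t\ \le\ L+K.$$
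Since $U_i(\mathbf g)\le V(\mathbf g)$, it follows that $V(\mathbf w)\le\sum_iU_i(\mathbf w)\le(L+K)V(\mathbf g)$.

By Theorem 3, $\mathbf h$ is feasible and $\alpha_K$-competitive. The mixture $(1-\mathfrak b)\mathbf g+\mathfrak b\mathbf h$ is therefore feasible, gives class $i$ at least $(1-\mathfrak b)U_i(\mathbf g)$, and has total utility at least
$$\Big(\frac{1-\mathfrak b}{L+K}+\frac{\mathfrak b}{\alpha_K}\Big)\mathsf{OPT}.$$
Theorem 1(i) transfers these properties to the rounded allocation.

**Comparison with (1).** We have $S\ge\sum_j\alpha_j+\alpha_1K(K-1)/2$. For $K\ge2$, it follows that $L+K\le S$ whenever
$$\alpha_1\ \ge\ \frac{4\ln K+2}{K-1}.$$
The right side decreases in $K$. It is below $1$ at $K=14$, and below $1+\ln44$ at $K=2$. This gives both stated ranges. ∎
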